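# Lone Paths: The Causal Graphs That a Squared Label Loss Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalVAE learns the causal graph among its concepts by minimizing a squared loss on their labels under an acyclicity constraint. Labels coded as ±1 all have second moment one, so the differences in scale that usually guide such a loss are absent. We ask which graphs can then be learned. We prove that a Directed Acyclic Graph (DAG) is recovered from some distribution if and only if no source is joined to a vertex with several parents by exactly one directed path. Its Markov equivalence class is recovered from every faithful distribution if and only if it has no v-structure and each component is a clique with trees attached. Both results hold for linear predictors, and hence for the NOTEARS score on standardized data. They also hold for unrestricted predictors of balanced binary labels. For logistic models, the first criterion is valid up to three parents per vertex and fails at four. In particular, no connected graph on four concepts with two root causes is ever an optimum of CausalVAE's pretraining loss on ±1 labels.

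## 1. Introduction

A causal representation supports interventions only if its causal graph is right. CausalVAE, proposed by Yang et al. [1], learns this graph from concept labels $u=(u_1,\dots,u_n)$. Its pretraining step minimizes $\mathbb E|u-A^Tu|^2$ over acyclic matrices $A$. Its main objective contains a logistic version of this loss and a version with nonlinear masks. On CelebA the labels take the values ±1.

The theory of such losses rests on noise variances that are equal or known. With ±1 labels it is instead the second moments of the variables that are equal. A root cause has prediction error one, and every other concept has less.

As a small example, let $u_1,u_2$ be independent fair signs and let $\mathbb E[u_3\mid u_1,u_2]=0.4u_1+0.4u_2$. The true graph $1\to3\leftarrow2$ has loss $2.68$. The order $1,3,2$ reverses one edge, adds another, and has loss about $2.65$. One might guess that common effects are always lost. Yet the diamond $1\to2\to4$, $1\to3\to4$ is optimal for an open set of weights.

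In this paper we determine where the boundary lies. We make three contributions.

1. We characterize the DAGs, and the Markov equivalence classes, that can be recovered from at least one distribution. For the other DAGs we give an optimality gap that does not depend on $n$.
2. We characterize the classes that are recovered from every faithful distribution.
3. We find the exact number of parents up to which a logistic link leaves the first answer unchanged.

## 2. Related Works

We review what is known about squared losses for structure learning, and then the tools that we borrow.

### 2.1 Structure Learning with Squared Losses

Peters and Bühlmann [2] prove identifiability under equal noise variances. Loh and Bühlmann [3] show that least squares finds the true DAG when these variances are nearly equal, and can fail otherwise. Zheng et al. [4] introduce the continuous formulation, NOTEARS, on which CausalVAE builds.

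Reisach et al. [5] and Kaiser and Sipos [6] observe that NOTEARS is sensitive to scale. The former solve the two-variable case, where equal variances give a tie. Seng et al. [7] give conditions under which rescaling makes a wrong DAG optimal. Ng et al. [8] show that sorting by variance does not explain the minimizer. They also point out that the guarantee of [3] need not apply after standardization. Landolfi and Lall [9] recover trees by least squares when the search is restricted to trees. Likelihood scores with suitable penalties recover the Markov class [10, 11].

These works give sufficient conditions for success or for failure. We know of no earlier necessary and sufficient condition on the graph.

### 2.2 Orientations & Information Inequalities

We use covered edge reversals [12], essential graphs [13], maximum cardinality search [14] and Meek's argument for generic faithfulness [15]. Our expansion for weak effects leads to a weighted form of the egalitarian acyclic orientation problem [16, 17]. Inequality (7) is a squared-error form of the comparison between a noisy channel and an erasure channel [18]. Janzing et al. [19] observe that logistic models depend on the variable order from four variables onward. Theorem 4 exploits this effect.

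## 3. Graph Learning from Concept Labels

We first define the losses, then the graphical obstruction, and finally the distributions used in our constructions.

### 3.1 Three Squared Losses

Throughout, $\mathbb Eu_i^2=1$, and $\|\cdot\|$ is the $L^2$ norm. A *fit* is a list of predictors $g=(g_1,\dots,g_n)$. Its graph has an edge $j\to i$ when $g_i$ depends on $u_j$, and this graph must be acyclic. The loss is

$$L(g)=\sum_{i=1}^n\|u_i-g_i(u)\|^2. \tag{1}$$

We consider three classes of predictors. Here $A_i$ is the $i$th column of $A$.

| Loss | Predictor $g_i$ | Admissible laws |
|---|---|---|
| Linear | $A_i^Tu$ | $R=\mathbb Euu^T$ positive definite with unit diagonal |
| Free | any function | positive on $\{\pm1\}^n$, with $\mathbb Eu_i=0$ |
| Logistic | $\tanh(A_i^Tu)$ | positive on $\{\pm1\}^n$ |

The linear loss is the pretraining loss of [1, Appendix C.3]. Its admissible laws include empirical laws of ±1 labels, balanced or not, and standardized continuous data. The free loss is the mask loss [1, Eq. 12], applied to labels with unrestricted masks. The logistic loss is [1, Eq. 11], with the logistic function rescaled to the range of the labels.

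Let $v(i\mid W)$ be the infimal error for predicting $u_i$ from $u_W$. The score of an order $\pi$ is $S(\pi)=\sum_i v(i\mid W_i)$, where $W_i$ is the set of predecessors of $i$. The minimizers of (1) are the best fits for the orders that minimize $S$. For the linear and free losses the best fit for $\pi$ is unique, and we denote its graph by $G_\pi$.

### 3.2 Lone Paths and Rerooting

A *source* has no parents. A *collider* has at least two parents, adjacent or not. A *v-structure* is a pattern $a\to c\leftarrow b$ with $a,b$ nonadjacent. Two DAGs are Markov equivalent when they have the same skeleton and v-structures. The *blocks* of an undirected graph are its bridges and its maximal 2-connected subgraphs.

**Definition 1.** A *lone path* is a directed path from a source to a collider that is the only directed path between its ends.

For a source $s$, let $D(s)$ consist of $s$ and its descendants. Let $T(s)\subseteq D(s)$ consist of the ends of directed paths from $s$ on which every vertex after $s$ has exactly one parent; this includes $s$. A lone path remains lone when cut at its first collider. Hence a lone path exists if and only if, for some source $s$ and collider $c$,

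$$\mathrm{pa}(c)\cap D(s)=\{r\}\quad\text{with } r\in T(s). \tag{2}$$

A *flip* reverses an edge $s\to j$ where $s$ is a source and the only parent of $j$. A *rerooting* is the result of any sequence of flips. A flip replaces the source $s$ by $j$. It preserves acyclicity, the sets $T$ and $D$, and the colliders together with their parents. It therefore preserves the Markov class and the existence of a lone path.

Suppose (2) holds. Flipping the path from $s$ to $r$ makes $r$ a source, and $W=\mathrm{pa}(c)\setminus\{r\}$ then contains no descendant of $r$. We say that the edge $r\to c$ is now *exposed*. We can list the non-descendants of $r$ first, then $r$ and $c$ in either order, and then the rest. So we may predict both $u_r$ and $u_c$ from $u_W$, and either one from the other, without creating a cycle.

### 3.3 A Generative Model for Binary Labels

Let $A$ have acyclic graph $G$, and put

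$$P_A(u)=2^{-n}\prod_{i=1}^n\bigl(1+u_i\,\varphi(A_i^Tu)\bigr),\qquad u\in\{\pm1\}^n. \tag{3}$$

We call $P_A$ a *linear network* if $\varphi(h)=h$ and $\sum_j|A_{ji}|<1$ for all $i$. We call it a *logistic network* if $\varphi=\tanh$. The law is positive, invariant under $u\mapsto-u$, and Markov to $G$. The mean of $u_i$ given its non-descendants is $\varphi(A_i^Tu)$. A flip that keeps the edge weight leaves $P_A$ unchanged.

## 4. Behaviour of the Loss

Two computations drive our results. The first rules graphs out, and the second lets us choose which graph wins.

### 4.1 The Cost of a Lone Path

**Proposition 1.** *Use the linear loss and any law with $\mathbb Eu_i^2=1$. Let $A$ be an acyclic matrix whose graph satisfies (2). Put $a=A_{rc}$ and $b=\|\sum_{p\ne r}A_{pc}u_p\|$. Then*

$$L(A)-\min L\ \ge\ \frac{a^2b^2}{(1+a^2)(1+2a^2)}. \tag{4}$$

Appendix A.1 has the proof. The obstruction persists under three common modifications.

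*Thresholding.* Suppose $A$ is obtained from a minimizer $A^*$ by setting entries to zero. By the normal equations, the left side of (4) equals $\mathbb E|(A^*-A)^Tu|^2$. The discarded weights therefore cannot be arbitrarily small.

*Sparsity penalties.* Suppose the law is a linear network on the graph of $A$. Expose $r\to c$ and reverse it, keeping every weight. The loss changes by $-2a\langle u_r,\sum_{p\ne r}A_{pc}u_p\rangle=0$, and a v-structure is destroyed. So under any penalty $\sum_{i,j}\rho(A_{ij})$, the true graph ties with a graph outside its class.

*The evidence lower bound.* Fix the posterior of CausalVAE's latent code $z$. Since $\det(I-A)=1$, the negative of the bound [1, Eq. 10] depends on $A$ only through $\frac12\mathbb E|z-A^Tz|^2$. If $z$ follows its prior $\mathcal N(u,I)$, then $\mathbb Ezz^T=R+I$. With linear masks and the linear label loss, the whole objective is then a constant plus a least-squares loss whose moment matrix has constant diagonal. Proposition 1 applies to it after rescaling.

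### 4.2 Weak Effects

Given positive weights $w_e$ on an undirected graph, define the cost of an orientation $O$ by

$$Q_w(O)=\sum_i\ \sum_{\{e,f\}\text{ entering } i}w_ew_f .$$

The inner sum is over unordered pairs of distinct edges. Let $O_\pi$ be the orientation induced by the order $\pi$.

**Proposition 2.** *Fix an acyclic matrix $A$, and put $w_e=A_{ji}^2$ on each edge $e=(j\to i)$ of its graph. For either network $P_{tA}$ and each of the three losses,*

$$S(\pi)=C(t)+t^4Q_w(O_\pi)+O(t^5)\qquad(t\to0), \tag{5}$$

*where $C(t)$ does not depend on $\pi$.*

Appendix A.2 has the proof. The term that decides the order depends only on the undirected weighted skeleton. It carries no information about the true directions.

## 5. Recoverability Analysis

We now state the classification. All proofs are in Appendix B.

**Definition 2.** A law *selects* $G$ if $G$ is the graph of a global minimizer of (1). It *recovers the class of* $G$ if it selects some graph and every selected graph is Markov equivalent to $G$. It *recovers* $G$ if, in addition, it selects $G$.

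**Theorem 1.** *For the linear loss, and also for the free loss, the following are equivalent for a DAG $G$.*

1. *Some admissible law recovers $G$.*
2. *$G$ has no lone path.*
3. *For a nonempty open set of weights on $G$, the linear network selects exactly the rerootings of $G$.*

*For the linear loss, no admissible law even selects a graph with a lone path.*

Theorem 1 says when success is possible. The next result says when it is guaranteed. A law is *faithful* to $G$ if the d-separations of $G$ coincide with the zero partial correlations computed from $R$ (linear loss), or with the conditional independences (free loss).

**Theorem 2.** *For the linear loss, and also for the free loss, every admissible law faithful to $G$ recovers the class of $G$ if and only if*

1. *$G$ has no v-structure, and*
2. *each component of its skeleton is obtained from a clique by repeatedly attaching leaves.*

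*Otherwise there is a nonempty open set of weights on $G$ for which the linear network selects no graph equivalent to $G$.*

A single vertex counts as a clique. Rooted trees are therefore always recovered, although the search is over all DAGs and has no sparsity penalty.

It remains to recognize the classes that are never recovered. The *essential graph* of a class has an arrow where all members agree and an undirected edge elsewhere. Its undirected components are called chain components. A *root component* $C$ is a chain component that no arrow enters. Let $D(C)$ be the set reachable from $C$ along undirected edges and forward arrows. Call $r\in C$ an *exit* if, for some chain component $K$, it is the only vertex of $D(C)$ with an arrow into $K$.

**Theorem 3.** *For the linear or the free loss, some admissible law recovers the class of $G$ if and only if every root component $C$ contains a nonempty set $T$ such that*

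1. *$T$ contains no exit, and*
2. *whenever $x\in T$ lies in a block of $C$, that block contains a neighbour of $x$ belonging to $T$.*

This can be tested in polynomial time. Delete the exits from the candidate set, then repeatedly delete vertices that violate the second condition.

Finally, we turn to the logistic link.

**Theorem 4.** *Use the logistic loss.*

1. *If $G$ has no lone path, a nonempty open set of logistic networks on $G$ recovers $G$.*
2. *If $G$ has a lone path and all in-degrees are at most three, no logistic network on $G$ selects $G$.*
3. *Some DAG with a lone path and maximum in-degree four is recovered by a logistic network on it.*

## 6. Examples

The table applies Theorems 1 and 2 to Markov classes, for the linear and free losses.

| Graph | Class recovered |
|---|---|
| Rooted tree | always |
| Diamond $1\to2\to4$, $1\to3\to4$ | for some weights only |
| $1\to2$, $3\to4$, and $1,2,3,4\to5$ | for some weights only |
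| Any polytree with a collider | never |
| Pendulum graph of [1] | never |
| Flow graph of [1] | never |
| Any connected graph on four concepts with two sources | never |

To verify the last row, suppose a connected DAG has $k\ge2$ sources and no lone path. The earliest proper descendant of a source is reached from it by just one path, so that source is its only parent. This gives $k$ further vertices. Connectedness also forces a collider, so $n\ge2k+1$. The number of sources equals the number of root components and is thus constant on the class.

The Pendulum and Flow labels are continuous, so those rows apply once the labels are scaled to a common second moment. The CelebA labels need no scaling. Yang et al. [1] report learned matrices close to their reference graphs. If a reference graph has a lone path, such a matrix is either not a global minimizer of the pretraining loss or carries additional weights, as quantified by (4). We have not rerun their experiments.

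## 7. Conclusion

We have classified the graphs that squared losses can learn when all variables have the same second moment. For linear and unrestricted predictors, lone paths are the only obstruction to recovery. A guarantee for all weights is available only for cliques with trees attached. The results concern global minimizers under an exact acyclicity constraint. The positive part of Theorem 1 uses weak effects of very different sizes and does not say that recovery is typical. A full classification for the logistic loss with four or more parents remains open.

## References

[1] M. Yang, F. Liu, Z. Chen, X. Shen, J. Hao, J. Wang. CausalVAE. CVPR 2021. arXiv:2004.08697.

[2] J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. Biometrika, 2014.

[3] P.-L. Loh, P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. JMLR, 2014.

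[4] X. Zheng, B. Aragam, P. Ravikumar, E. Xing. DAGs with NO TEARS. NeurIPS 2018.

[5] A. Reisach, C. Seiler, S. Weichwald. Beware of the simulated DAG! arXiv:2102.13647.

[6] M. Kaiser, M. Sipos. Unsuitability of NOTEARS for causal graph discovery. arXiv:2104.05441.

[7] J. Seng, M. Zečević, D. Dhami, K. Kersting. Tearing apart NOTEARS, arXiv:2206.07195; and Learning large DAGs is harder than you think, ICLR 2024.

[8] I. Ng, B. Huang, K. Zhang. Structure learning with continuous optimization: a sober look and beyond. arXiv:2304.02146.

[9] N. Landolfi, S. Lall. Probabilistic modeling using tree linear cascades. arXiv:2202.07205.

[10] C. Deng, K. Bello, P. Ravikumar, B. Aragam. Markov equivalence and consistency in differentiable structure learning. arXiv:2410.06163.

[11] C. Deng, B. Aragam. Differentiable structure learning and causal discovery for general binary data. arXiv:2509.21658.

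[12] D. Chickering. A transformational characterization of equivalent Bayesian network structures. UAI 1995.

[13] S. Andersson, D. Madigan, M. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. Ann. Statist., 1997.

[14] R. Tarjan, M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. SIAM J. Comput., 1984.

[15] C. Meek. Strong completeness and faithfulness in Bayesian networks. UAI 1995.

[16] G. Borradaile, J. Iglesias, T. Migler, A. Ochoa, G. Wilfong, L. Zhang. Egalitarian graph orientations. arXiv:1212.2178.

[17] N. Borsik, P. Madarasi. Separable convex optimization over indegree polytopes. arXiv:2509.06182.

[18] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

[19] D. Janzing, X. Sun, B. Schölkopf. Distinguishing cause and effect via second order exponential models. arXiv:0910.5561.

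[20] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

## Appendix A. Proofs of the Propositions

### A.1 Proof of Proposition 1

Since $\|u_j-\theta u_s\|=\|u_s-\theta u_j\|$, a flip that keeps the weight preserves the loss. We may therefore assume that $r\to c$ is exposed, and also that $b>0$. Put

$$e=\frac1b\sum_{p\in W}A_{pc}u_p,\qquad x=\langle u_r,e\rangle,\qquad y=\langle u_c,e\rangle,\qquad \zeta=y-ax-b.$$

Let $\bar u_r=u_r-xe$ and $\bar u_c=u_c-ye$. The vertices $r$ and $c$ contribute

$$1+\|u_c-au_r-be\|^2=x^2+\zeta^2+L_1,\qquad L_1=\|\bar u_r\|^2+\|\bar u_c-a\bar u_r\|^2.$$

By Section 3.2, we can replace this contribution by $L_1$ or by $L_2=\|\bar u_c\|^2+\|\bar u_r-a\bar u_c\|^2$, changing no other predictor. Expanding gives $L_1-L_2=a^2(y^2-x^2)$. So the gap $\Delta=L(A)-\min L$ satisfies

$$\Delta\ge \zeta^2+x^2+\kappa(y^2-x^2)\qquad\text{for all }0\le\kappa\le a^2.$$

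Take $\kappa=a^2/(1+2a^2)\le\frac12$. Then $\Delta\ge\zeta^2+\frac12x^2+\kappa y^2$. By the Cauchy–Schwarz inequality,

$$b^2=(y-ax-\zeta)^2\le\Bigl(\frac1\kappa+2a^2+1\Bigr)\Delta=\frac{(1+a^2)(1+2a^2)}{a^2}\,\Delta.\qquad\square$$

### A.2 Proof of Proposition 2

**Sketch of proof:** Conditional means are linear up to $O(t^3)$, so the three losses agree up to $O(t^6)$. The chain rule for relative entropy then isolates the part of the score that depends on the order.

**Details:** Put $h_i=A_i^Tu$, $a_{jk}=A_{jk}+A_{kj}$ and $X=\sum_{j<k}a_{jk}u_ju_k$. From (3),

$$\log(2^nP_{tA})=tX-\frac{t^2}2\sum_ih_i^2+O(t^3).$$

Fix a set $U$, and let $\mathbb E_0$ average uniformly over the signs outside $U$. The marginal law satisfies

$$\log\bigl(2^{|U|}P_{tA}(u_U)\bigr)=t\,\mathbb E_0X+\frac{t^2}2\Bigl(\mathrm{Var}_0X-\sum_i\mathbb E_0h_i^2\Bigr)+O(t^3).$$

Here $\mathrm{Var}_0X=\sum_{k\notin U}(\sum_{j\in U}a_{jk}u_j)^2+\text{const}$. Each explicit term is thus a constant plus a quadratic form in $u_U$. Taking $U=W_i\cup\{i\}$ gives

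$$m_i:=\mathbb E[u_i\mid u_{W_i}]=\tanh\bigl(\ell_i+O(t^3)\bigr),$$

where $\ell_i$ is a linear form in $u_{W_i}$ with coefficients $ta_{ij}+O(t^2)$. Both $\ell_i$ and $\tanh\ell_i$ are within $O(t^3)$ of $m_i$. Hence $v(i\mid W_i)=1-\mathbb Em_i^2+O(t^6)$ for all three losses.

Let $\mathcal D(t)$ be the relative entropy of $P_{tA}$ from the uniform law. A sign with mean $m$ has relative entropy $m^2/2+m^4/12+O(m^6)$ from a fair sign. The chain rule along $\pi$ therefore gives

$$S(\pi)=n-2\mathcal D(t)+\frac16\sum_i\mathbb Em_i^4+O(t^6).$$

Since $P_{tA}$ is uniform up to $O(t)$,

$$\mathbb Em_i^4=t^4\Bigl(\sum_ew_e^2+6\sum_{\{e,f\}}w_ew_f\Bigr)+O(t^5),$$

with sums over the edges entering $i$ in $O_\pi$. Each edge enters exactly one vertex, so the total of the first sums does not depend on $\pi$. This proves (5). $\square$

## Appendix B. Recoverability

### B.1 Proof of Theorem 1

**Sketch of proof:** For necessity we reverse an exposed edge. For sufficiency we choose weights that make $G$ minimize $Q_w$, and apply Proposition 2.

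**Details:** We need two lemmas.

**Lemma 1.** *If a DAG $H$ has no lone path, there are positive weights on its skeleton for which the acyclic orientations minimizing $Q_w$ are exactly the rerootings of $H$.*

*Proof.* Flips preserve $Q_w$, so it suffices to make every minimizer a rerooting. We use induction on the number of vertices. Remove a sink $c$ with $k$ parents. The graph $H'=H-c$ has no lone path. Give it the weights supplied by induction, with minimum cost $Q'$, and give each edge at $c$ a small weight $\delta$.

Let $O$ be a minimizer. The edges at $c$ contribute $O(\delta)$ to any cost, so for small $\delta$ the restriction $O'$ of $O$ is a rerooting of $H'$. Extend $O'$ to $\hat O$ by directing all $k$ edges into $c$. Then $\hat O$ is a rerooting of $H$, with cost $Q'+\binom k2\delta^2$.

Suppose $O$ has an edge $c\to p$. If $p$ had an incoming edge $e$ in $O'$, then $O$ would cost at least $Q'+\delta w_e$, which is too large. So edges can leave $c$ only towards sources of $O'$.

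If $k=1$, it follows that $O$ is a flip of $\hat O$. If $k\ge2$, then $\hat O$ contains a second path from $p$ to $c$, because it has no lone path. The last edge of this path is $p'\to c$, where $p'$ is a proper descendant of $p$ in $O'$. As $p'$ is not a source, $O$ also contains $p'\to c$. Together with $c\to p$ this gives a cycle, a contradiction. If no edge leaves $c$, then $O=\hat O$. $\square$

**Lemma 2.** *Let $G$ and $H$ be DAGs. Suppose $H$ has no lone path and its skeleton is a subgraph of the skeleton of $G$. For either network and each loss, there is a nonempty open set of weights on $G$ for which every optimal order orients the skeleton of $H$ as a rerooting of $H$.*

*Proof.* Take the weights of Lemma 1, and give the other edges of $G$ sufficiently small positive weights. Every order minimizing $Q_w$ then has the stated property. Put $A_e=t\sqrt{w_e}$. By Proposition 2, for small $t$ every order without the property is strictly suboptimal. These finitely many strict inequalities persist near $A$, since each $S(\pi)$ is continuous in the law. $\square$

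*Condition 2 implies condition 3.* Apply Lemma 2 with $H=G$. An optimal order $\pi$ is a topological order of some rerooting $G'$. The law is a linear network on $G'$ with the same weights, so $G_\pi=G'$. All rerootings have the same loss, so all are selected.

*Condition 3 implies condition 1*, because rerootings are Markov equivalent.

*Condition 1 implies condition 2.* For the linear loss, positive definiteness gives $b>0$ in Proposition 1. A graph with a lone path is therefore never selected.

For the free loss, suppose such a graph $G$ is selected. The optimal predictors are conditional means. Because the labels are balanced, a source is predicted by $0$, and a vertex $j$ with single parent $s$ by $\mathbb E[u_su_j]\,u_s$. Flips thus preserve optimality, and we may assume that $r\to c$ is exposed.

Optimality forces $\mathbb E[u_r\mid u_W]=0$, since otherwise adding edges from $W$ to $r$ would lower the loss. Write $g_c=\alpha(u_W)u_r+y(u_W)$. Then $\alpha\not\equiv0$, and $y=\mathbb E[u_c\mid u_W]$ satisfies $|y|<1$. Replace the two predictors by

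$$g_c'=y,\qquad g_r'=\mathbb E[u_r\mid u_c,u_W]=\frac{\alpha\,(u_c-y)}{1-y^2}.$$

Given $u_W$, the two errors previously summed to $2-y^2-\alpha^2$. They now sum to $2-y^2-\alpha^2/(1-y^2)$. The loss decreases by

$$\mathbb E\,\frac{\alpha^2y^2}{1-y^2}\ \ge\ 0. \tag{6}$$

So a graph containing $c\to r$ is also selected. But for $p\in W$, the pattern $r\to c\leftarrow p$ is a v-structure of $G$. Hence $G$ is not recovered. $\square$

### B.2 Proof of Theorem 2

**Sketch of proof:** Placing a leaf before its neighbour is no better than a mixture of two orders that place it afterwards. This reduces sufficiency to cliques. For necessity, Lemma 2 creates or destroys a v-structure.

**Details of sufficiency:** We use induction on $n$. If the skeleton has no leaf, it is a disjoint union of cliques. Faithfulness then gives every $G_\pi$ this skeleton, and no v-structure is possible.

Otherwise let $d$ be a leaf with neighbour $c$. If $G$ contains $d\to c$, this edge can be flipped, because there is no v-structure. So assume $c\to d$. The law of the other labels is faithful to $G-d$, which satisfies both conditions. Write $S'$ for its score.

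We have $u_d=\theta u_c+\xi$ with $0<\theta^2<1$. For the linear loss, $\xi$ is orthogonal to the other labels. For the free loss, it has mean zero given them. We claim that for $c,d\notin W$ and $i\notin W\cup\{d\}$,

$$v(i\mid W,d)\ \ge\ \theta^2\,v(i\mid W,c)+(1-\theta^2)\,v(i\mid W). \tag{7}$$

Here $v(c\mid W,c)=0$. We also claim that equality for $i=c$ forces $v(c\mid W)=1$.

For the linear loss, regress $u_i$ and $u_c$ on $u_W$. Let $\tau$ be the inner product of the residuals, and let $\nu\in(0,1]$ be the squared norm of the residual of $u_c$. Adding $u_c$ as a predictor lowers the error by $\tau^2/\nu$. Adding $u_d$ lowers it by

$$\frac{\theta^2\tau^2}{\theta^2\nu+1-\theta^2}\le\frac{\theta^2\tau^2}{\nu}.$$

For $i=c$ we have $\tau=\nu>0$, so equality requires $\nu=1$. For the free loss the same computation holds conditionally on $u_W$, because every function of one sign is affine. This proves both claims.

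Now compare orders. Once $u_c$ is available, $u_d$ plays no part in predicting other labels. If $c$ precedes $d$, then $S(\pi)=1-\theta^2+S'(\pi-d)$. If instead $\pi=(U,d,M,c,Z)$, then $v(d\mid U)=1-\theta^2+\theta^2v(c\mid U)$. Applying (7) to $c$ and to each vertex of $M$ gives

$$S(\pi)\ \ge\ 1-\theta^2+\theta^2S'(U,c,M,Z)+(1-\theta^2)S'(U,M,c,Z).$$

Hence $\min S=1-\theta^2+\min S'$, and $\pi-d$ is optimal whenever $\pi$ is. By induction, $G_{\pi-d}$ is then equivalent to $G-d$.

If $c$ precedes $d$, then $G_\pi$ is $G_{\pi-d}$ with the edge $c\to d$ added. In the other case, optimality requires equality in (7), so $v(c\mid U,M)=1$. The pair $(u_c,u_d)$ is then orthogonal to $u_{U\cup M}$ (linear loss), or independent of it (free loss). So $c$ is a source of $G_{\pi-d}$, and $G_\pi$ adds only the edge $d\to c$. Neither case creates a v-structure, so $G_\pi$ is equivalent to $G$.

**Details of necessity:** If a condition fails, one of the following cases occurs. In each we define a DAG $H$ inside the skeleton of $G$.

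* *$G$ has a v-structure $a\to c\leftarrow b$.* Let $H$ be $a\leftarrow c\to b$.
* *$G$ has no v-structure, and some block is not complete.* This block contains an induced path $a-c-b$ and a path from $a$ to $b$ avoiding $c$. Direct the latter from $a$ to $b$, and add $a\to c\leftarrow b$.
* *$G$ has no v-structure, all blocks are complete, and one component has two blocks $B,B'$ with at least three vertices each.* Let $z_0,\dots,z_k$ be a shortest path from $B$ to $B'$, with $k\ge0$. Choose distinct $x,y\in B\setminus\{z_0\}$ and distinct $x',y'\in B'\setminus\{z_k\}$. Take the edges
$$x\to y,\quad x,y\to z_0,\quad z_0\to\dots\to z_k,\quad x'\to y',\quad x',y'\to z_k.$$
A parent of $z_k$ outside $B'$ is not adjacent to $x'$ in $G$, by maximality of $B'$.

In each case a source of $H$ has zero or two paths to each collider, so $H$ has no lone path. Also, some induced three-vertex path in the skeleton of $G$ is a v-structure in exactly one of $G$ and $H$. Rerooting $H$ does not change this. On the open set given by Lemma 2, no selected graph is therefore equivalent to $G$.

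It remains to find a faithful law in that open set. Both $P_A$ and $R$ are polynomial in $A$. It suffices to show that the equations expressing a false independence do not hold identically in $A$.

For partial correlations, $R$ is determined by $R_{ii}=1$ and $R_{ij}=\sum_kA_{kj}R_{ik}$ for $i$ before $j$. Standardized Gaussian models on $G$ obey the same recursion, and faithful ones exist [20].

For conditional independence we follow [15]. Suppose $i$ and $j$ are d-connected given $W$. Then $G$ contains a polytree consisting of an active path between them and disjoint directed paths from its colliders to $W$, each meeting $W$ only at its end. Give these edges small nonzero weights and set all other weights to zero.

Given $u_W$, the law of $(u_i,u_j)$ is proportional to a product of $2\times2$ matrices, one for each pair of consecutive non-colliders on the path. Their entries, indexed by signs $x,y$, have the form $1+\lambda xy$ or $1+\lambda x+\mu y$ with $\lambda,\mu\ne0$. Their determinants are $4\lambda$ and $-4\lambda\mu$. The product has rank two, so $u_i$ and $u_j$ are conditionally dependent. $\square$

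### B.3 Proof of Theorem 3

**Sketch of proof:** By Theorem 1, we must decide whether some member of the class has no lone path. This depends only on how the root components are oriented.

**Details:** We use the following facts from [13]. Chain components are chordal. All vertices of a chain component receive arrows from the same vertices. The members of the class arise by orienting each chain component, independently, without cycles or v-structures.

Such an orientation of a connected graph has a single source. So each member has one source $s$ in each root component $C$, has no other sources, and satisfies $D(s)=D(C)$. Also $T(s)\subseteq C$, because flips can reverse the edges leading from $s$ to a vertex of $T(s)$.

Condition (2) holds for $s$ exactly when $T(s)$ contains an exit. Indeed, a collider satisfying (2) has a parent outside $D(s)$. It therefore lies in a component $K\ne C$, and $r$ is an exit. Conversely, let $r\in T(s)$ be an exit for $K$, and let $c$ be the first vertex of $K$. Then $\mathrm{pa}(c)\cap D(s)=\{r\}$. The vertex $c$ is a collider, since otherwise it would lie in $T(s)\subseteq C$.

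For a choice of $s\in C$, call the vertex of a block nearest to $s$ its *entry*. Every simple path from $s$ to a vertex of the block passes through the entry and then stays in the block.

Suppose some orientation of $C$ has no exit in $T(s)$. Every vertex of a block other than its entry has all its parents in that block. If $x\in T(s)$ is not the entry of a given block containing it, its parent is a neighbour in $T(s)$ within that block. If $x$ is the entry, the second vertex of the block in topological order has $x$ as its only parent, and so lies in $T(s)$. Thus $T=T(s)$ satisfies both conditions.

Conversely, given $T$, choose $s\in T$. Order each block by starting with its entry and then a neighbour of the entry, chosen in $T$ if the entry is in $T$. Continue by always taking a vertex with the most visited neighbours. In a chordal graph, the earlier neighbours of each vertex then form a clique [14]. Together these orders orient $C$ without cycles or v-structures.

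Every vertex after the second in a block has at least two parents. To see this, take a shortest cycle in the block containing an edge between visited vertices and an unvisited vertex. One exists by 2-connectivity. A chord would split it into two shorter cycles, one of which has the same property. So it is a triangle, and some unvisited vertex has two visited neighbours.

Induction along paths from $s$ now gives $T(s)\subseteq T$, so $T(s)$ contains no exit. $\square$

### B.4 Proof of Theorem 4

**Sketch of proof:** Every odd function of at most two signs is linear. With at most three parents, the reversal in B.1 therefore stays inside the logistic class. With four parents it need not.

**Details:** Part 1 follows from Lemma 2 with $H=G$, exactly as in B.1.

For part 2, the best fit on $G$ uses the true conditional means. Expose $r\to c$ and write $g_c=\tanh(au_r+h)$, where $a\ne0$ and $h$ is a nonzero linear form in $u_W$. In the notation of B.1,

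$$y=\tfrac12[\tanh(h+a)+\tanh(h-a)]\not\equiv0,\qquad \alpha=\tfrac12[\tanh(h+a)-\tanh(h-a)]\neq0.$$

So (6) is strictly positive. By Bayes' rule,

$$g_r'=\tanh\Bigl(au_c-\tfrac12\log\frac{\cosh(h+a)}{\cosh(h-a)}\Bigr).$$

Both this logarithm and $\operatorname{artanh}y$ are odd functions of $u_W$. They are linear because $|W|\le2$. The improved fit is therefore logistic, and $G$ is not selected.

For part 3, let $G$ consist of an acyclic triangle on $1,2,3$ and the edges $1,2,3,r\to c$. The edge $r\to c$ is a lone path.

Give $(u_1,u_2,u_3)$ the law, invariant under a global sign change, in which each label is the odd one out with probability $\delta$. It is a logistic network on every acyclic orientation of the triangle, with the same loss on each. Let $u_r$ be an independent fair sign, and set

$$\mathbb E[u_c\mid u_1,u_2,u_3,u_r]=\tanh(Kh+au_r),\qquad h=2u_1-u_2-u_3.$$

We choose $\delta$ small, then $K$ large, then $a>0$ small.

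*Step 1: $c$ comes after $1,2,3$.* Omit $r$ and take $K=\infty$. Then $u_c$ is a fair sign when the other three labels agree, and equals $u_1$ otherwise. Up to $O(\delta^2)$, the errors for the free loss are as follows, with $\{i,j,k\}=\{1,2,3\}$:

$$\begin{aligned}
&v(i\mid j)=v(i\mid j,c)=8\delta, && v(i\mid j,k)=6\delta,\\
&v(c\mid i)=v(i\mid c)=v(c\mid2,3)=1, && v(c\mid1,2)=v(c\mid1,3)=1-2\delta,\\
&v(2\mid1,3,c)=v(3\mid1,2,c)=6\delta, && v(1\mid2,3,c)=4\delta,\\
&v(c\mid1,2,3)=1-3\delta.
\end{aligned}$$

Orders ending in $c$ score $2+11\delta$, and all others score at least $2+12\delta$. This strict preference persists for large finite $K$. The logistic score equals the free score for the former orders and is no smaller for the latter. By continuity, for small $a$ every optimal order of all five labels places $c$ after $1,2,3$.

*Step 2: $r$ comes before $c$.* Put $V=1-\tanh^2(Kh)$ and

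$$S_0=S(1,2,3)+1+\mathbb E\,\mathrm{Var}(u_c\mid u_1,u_2,u_3).$$

If $r$ precedes $c$, the score is $S_0-a^2\,\mathbb EV^2+O(a^3)$.

If $r$ is last, its conditional mean is $a\xi+O(a^2)$, where $\xi=u_c-\tanh(Kh)$. A logistic predictor that does at least as well as zero has size $O(a)$, and is thus linear up to $O(a^3)$. The score is therefore at least $S_0-a^2\|\Pi\xi\|^2+O(a^3)$. Here $\Pi$ projects onto the span of $u_1,u_2,u_3,u_c$ under the law with $a=0$.

The residual $\xi$ is orthogonal to $u_1,u_2,u_3$, and $\langle\xi,u_c\rangle=\mathbb EV$. Hence

$$\|\Pi\xi\|^2=\frac{(\mathbb EV)^2}{\mathbb EV+N},$$

where $N$ is the squared distance from $\tanh(Kh)$ to the span of $u_1,u_2,u_3$.

As $K\to\infty$, both $\mathbb EV$ and $\mathbb EV^2$ tend to $1-3\delta$. The limit of $N$ is positive. Indeed, every linear form satisfies

$$\ell(+,+,+)+\ell(+,-,-)=\ell(+,-,+)+\ell(+,+,-),$$

whereas $\operatorname{sign}h$ gives $0+1$ on the left and $1+1$ on the right. Thus $\mathbb EV^2>\|\Pi\xi\|^2$ for large $K$, and every optimal order ends in $c$.

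The selected graphs are exactly those obtained from $G$ by reorienting its triangle acyclically. They are all Markov equivalent to $G$, so $G$ is recovered. $\square$
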